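# Parameter-free optimization when a constant fraction of the evaluations is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a locally smooth function from $n$ evaluations, a fraction $\eta$ of which are replaced by arbitrary numbers. The adversary knows the past, but must decide to corrupt a round before seeing its query. For $\eta=0$, Bartlett, Gabillon and Valko showed that exact evaluations give regret $\tilde O(n^{-1/d})$, where $d$ is the near-optimality dimension, and $e^{-\tilde\Omega(n)}$ when $d=0$. They also showed that ignorance of the noise range $b$ costs only logarithmic factors. We determine how much corruption each conclusion withstands. First, if the uncorrupted evaluations are known to be exact, both rates survive for every $\eta<1/2$. Second, a learner that must also cope with small noise of unknown range keeps these rates for $\eta<1/3$, but not for $\eta>1/3$. When $\frac{k-1}{2k-1}<\eta<\frac{k}{2k+1}$ and $d>0$, its optimal regret is $b+n^{-1/d_k}$ up to logarithmic factors, where $d_k=D(1-(1-d/D)^k)$ and $D$ is the dimension of the partition. The exponent therefore jumps at $\eta=1/3,\,2/5,\,3/7,\dots$

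**Keywords:** optimization, tree search, adversarial corruption, adaptation to noise

## 1 Introduction

A learner evaluates an unknown function $f:\mathcal X\to\mathbb R$ for $n$ rounds, outputs a point $x(n)$, and suffers the simple regret $r_n=\sup f-f(x(n))$. We allow some evaluations to be wrong, as when a sensor or a simulator malfunctions for a while.

An adversary knows $f$, the learner's code, and everything that happened before round $t$. It picks $c_t\in\{0,1\}$, subject to $\sum_tc_t\le\eta n$. The learner, without seeing $c_t$, then draws a query $x_t$. If $c_t=1$, the round is *corrupted*: the adversary sees $x_t$ and returns any real number $y_t$. Otherwise the round is *honest*, and there are two cases.

- **Deterministic feedback.** The learner receives $y_t=f(x_t)$.
- **Noisy feedback.** It receives $y_t$ with $|y_t-f(x_t)|\le b$, where $b$ is unknown. Our upper bounds assume nothing else about the noise. Our lower bounds use centered noise, drawn independently given the query.

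For $\eta=0$, Bartlett, Gabillon and Valko (2019), henceforth BGV, gave two algorithms. SequOOL converges almost exponentially fast on deterministic problems with $d=0$. StroquOOL handles every $b$ at a logarithmic extra cost. We ask *how much corruption the fast rates can withstand, and whether adapting to $b$ remains free.*

**Prior work.** SOO (Munos, 2011) and POO (Grill et al., 2015) optimize under unknown local smoothness. The approach of BGV was extended to biased evaluations by Fiegel et al. (2020) and to non-stochastic feedback by Gabillon et al. (2020).

Adversaries that commit before the learner's draw were studied for bandits by Lykouris et al. (2018). Corruption has since been considered in best-arm identification (Zhong et al., 2021), kernel bandits (Bogunovic et al., 2020) and Lipschitz bandits (Kang et al., 2023). The errors these works guarantee do not vanish when the total corruption is proportional to $n$. Altschuler et al. (2019) treat finitely many arms with randomly timed contamination.

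**Existing tools.** Recovering from errors by backtracking is classical, both in noisy search (Feige et al., 1994) and in interactive coding (Schulman, 1992). Keeping a list of candidates when honest data are a minority comes from list decoding (Ghaffari and Haeupler, 2014; Charikar et al., 2017). A threshold of $1/3$ also occurs in binary search with lies (Berlekamp, 1964), where arbitrary yes/no questions are allowed and there is no noise to adapt to.

**New challenges.** An exponential rate requires almost $n$ consecutive correct decisions, and a short burst of corruption can spoil any of them. In interactive coding, one hash checks the whole past, whereas here a round checks only one past value. Moreover, when $b$ is unknown, two different answers at the same point do not prove that either was corrupted.

**Main results.**

- PatrOOL (Section 3) retains the rates of SequOOL, with high probability, for all $\eta<1/2$.
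- QuantOOL (Section 4) has regret $3b+\tilde O(n^{-1/d_k})$ for all $\eta<\frac k{2k+1}$. It knows neither $b$ nor the smoothness.
- For $\eta>\frac{k-1}{2k-1}$, no learner that tolerates small noise improves on $n^{-1/d_k}$, even on noiseless instances.
- For $d=0$, such a learner can have regret $e^{-\tilde\Omega(n)}$ on noiseless instances if $\eta<1/3$, and cannot if $\eta>1/3$.

The table gives the optimal regret on noiseless instances with $0<d<D$, up to logarithmic factors.

| corrupted fraction | learner knows $b=0$ | learner adapts to $b$ |
|---|---|---|
| $\eta<1/3$ | $n^{-1/d}$ | $n^{-1/d}$ |
| $1/3<\eta<2/5$ | $n^{-1/d}$ | $n^{-1/(2d-d^2/D)}$ |
| $\frac{k-1}{2k-1}<\eta<\frac k{2k+1}$ | $n^{-1/d}$ | $n^{-1/d_k}$ |

**Ideas behind the algorithms and the proofs.** SequOOL spreads its budget over depths by a Zipf law. PatrOOL adds a second Zipf law, directed backwards in time, to recheck old evaluations. As a result, the adversary must pay for about half of the time that it makes the learner waste.

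QuantOOL can advance when it knows each value only up to $k$ candidates, at the price of replacing $d$ by $d_k$. To stall it, the adversary must corrupt $k$ rounds per honest round, which neutralizes at most $\eta n/k$ honest rounds. A point found afterwards can be trusted once more than $\eta n$ rounds support it. The condition $1-\eta-\eta/k>\eta$ gives the thresholds.

## 2 Partition, function class, and the uncorrupted baseline

**Partitioning.** The learner is given a tree of cells with root $\mathcal X$. Each cell $P$ is split into at most $K$ children, where $K\ge2$, and has a representative $x_P\in P$. Let $x^\star$ be a maximizer, $f^\star=f(x^\star)$, and $P_h^\star$ the cell of depth $h$ containing $x^\star$. Let $\mathcal N_h(\varepsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\varepsilon$.

**Definition.** For $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $d\ge0$, the class $\mathcal F(\nu,\rho,C,d)$ consists of the functions such that, for all $h\ge0$,
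$$f\ge f^\star-\nu\rho^h\ \text{ on }P_h^\star,\qquad\qquad \mathcal N_h(3\nu\rho^h)\le C\rho^{-dh}.\tag{1}$$

These are the assumptions of BGV. Put $D=\log K/\log(1/\rho)$. The second condition always holds with $d=D$, so we assume $d\le D$ and set
$$\alpha=d/D,\qquad d_k=D\big(1-(1-\alpha)^k\big).$$
Thus $d_1=d$, and $d_k\to D$ if $d>0$.

Hidden constants and the phrase "for large $n$" may depend on $\nu,\rho,C,d,K,k,\eta$, but never on $f$ or $b$. Tildes hide powers of $\log n$. We write $\overline{\log}\,q=\sum_{i\le q}1/i$. Lower bounds use the binary partition of $[0,1)$ and allow queries at any point.

**Baseline.** We use one result of BGV, their regret bound for SequOOL. This deterministic algorithm, given $q$ exact evaluations and no parameter of the class, has regret
$$e^{-\Omega(q/\log q)}\ \text{ if }d=0,\qquad O\big((\log^2q/q)^{1/d}\big)\ \text{ if }d>0.\tag{2}$$
We pad it to make exactly $q$ evaluations.

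## 3 Deterministic optimization with up to half of the rounds corrupted

### 3.1 The PatrOOL algorithm

PatrOOL keeps a tentative transcript of SequOOL on a stack. A *record* holds a point, a weight for each number returned at that point, and eventually a committed *value*. Its *age* is the number of rounds it has spent on the stack, including the current one.

> **Parameters:** $n$ and the partition. By default, $q=\lfloor n/\log^4n\rfloor$ and $T=\lceil\log^3n\rceil$.
>
> **For** $t=1,\dots,n$:
>
> 1. *Push.* If there are fewer than $q$ records and all have values, push the point that SequOOL would evaluate after seeing those values.
> 2. *Audit.* Select the $i$-th record from the top with probability $\pi_i=\frac1{4q}+\frac1{4i\,\overline{\log}\,q}$. Evaluate its point, and add $1/\pi_i$ to its weight for the number returned. With the remaining probability, leave the round unused.
> 3. *Commit.* If the top record has age $T$, fix its value to be its heaviest number (any number if it has none).
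> 4. *Rewind.* A record *fails* if it has a value whose weight is at most half its age. Delete the lowest failing record, if any, and all records above it.
>
> **Output** the point that SequOOL returns on the final transcript, or any point if the transcript is incomplete.

### 3.2 Analysis of PatrOOL

The proofs for this section are in Appendices A and B. The following lemma holds with any deterministic $q$-query procedure in place of SequOOL.

**Lemma 1.** *Let $b=0$, $\gamma\in(0,1/2]$, and*
$$128\gamma^{-2}\,\overline{\log}\,q\,\log(2n^2)\le T\le\gamma n/(4q).$$
*The probability that at most $(1/2-\gamma)n$ rounds are corrupted and yet the final stack is not the true transcript is at most $\exp(-\gamma^2n/(64q))$.*

**Theorem 2.** *Let $b=0$ and $\eta<1/2$. For large $n$, with probability at least $1-1/n$, PatrOOL satisfies:*

- *If $d=0$, then $r_n\le e^{-\Omega(n/\log^5n)}$.*
- *If $d>0$, then $r_n=O\big((\log^6n/n)^{1/d}\big)$.*

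*If $d=0$ and we take $q=\lfloor\sqrt{n\log n}\rfloor$ instead, then $\mathbb E\,r_n\le e^{-\Omega(\sqrt{n/\log n})}$.*

### 3.3 Discussion for the deterministic feedback

**Proposition 3.** *Let $b=0$ and $0<\eta<1/2$. For each $\rho$ there is $C$ such that the following hold on $\mathcal F(1,\rho,C,0)$ for every learner.*

*(a) If the learner is deterministic, or if the adversary may see $x_t$ before choosing $c_t$, some instance has $\mathbb P(r_n\ge\rho^{4/\eta}/2)\ge1/4$.*

*(b) For every integer $h\ge16/\eta$, some instance has $\mathbb P(r_n\ge\rho^h/2)\ge\frac16(\eta/2)^{4n/h}$.*

**Randomization is necessary.** By (a), SequOOL, StroquOOL and all deterministic repetition schemes have constant worst-case regret. The order of moves in our model also cannot be reversed.

**High probability versus expectation.** Taking $h=\lceil\sqrt n\rceil$ in (b) gives $\mathbb E\,r_n\ge e^{-O(\sqrt n)}$. For $d=0$, the optimal expected regret is thus $e^{-\tilde\Theta(\sqrt n)}$, although $e^{-\tilde\Omega(n)}$ is attainable with high probability.

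**The limit $1/2$.** If $\eta=1/2$ and $n$ is even, the adversary can answer according to one function for half of the rounds and according to another for the rest, whichever of the two is true.

## 4 Noisy optimization and the price of an unknown noise range

### 4.1 The QuantOOL algorithm

QuantOOL takes an integer $k\ge1$, which sets its tolerance $\theta=k/(2k+1)$. It works in *sweeps*, during which it reevaluates all stored cells at random times.

**Lists.** If a cell $P$ receives responses $y_{(1)}\le\dots\le y_{(N)}$ in a sweep, its list is
$$g_r(P)=y_{(\lceil rN/(k+1)\rceil)},\qquad r=1,\dots,k.$$
If $N=0$, the list is arbitrary. At most $N/(k+1)$ consecutive indices are skipped by this choice. So if more than $N/(k+1)$ responses are honest, some $g_r(P)$ is within $b$ of $f(x_P)$. We then call the list *valid*.

**Costs.** Fix a depth $h$ and let $\mathcal T_h$ be the set of stored cells of that depth. Consider only cells that contain a member of $\mathcal T_h$. For such a cell $Q$ other than the root, put
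$$\sigma_r(Q)=\max\{g_r(P):P\in\mathcal T_h,\ P\subseteq\operatorname{parent}(Q)\}.$$
For $Q\subseteq Q'$, sort the subcells of $Q'$ at the depth of $Q$ by decreasing $\sigma_r$, breaking ties in a fixed order. Let $\operatorname{rank}_r(Q\mid Q')$ be the position of $Q$, with $\operatorname{rank}_r(Q\mid Q)=1$. For $P\in\mathcal T_h$, define
$$\operatorname{cost}(P)=\min_{\mathcal X=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_k=P}\ \prod_{r=1}^k\operatorname{rank}_r(Q_r\mid Q_{r-1}).$$

> **Sweep$(S)$.** Set $B=\lceil\log^2n\rceil$, $L=\lfloor n/(4SB)\rfloor$ and $W=\lfloor L/(2KS^2)\rfloor$. There are $L$ slots. To *open* a cell is to store each of its children permanently in a free slot. Open the root.
>
> **Repeat** $S$ times:
>
> 1. For $4BL$ rounds, select at most one slot, each with probability $1/(4L)$, and evaluate its point if it is occupied.
> 2. Compute the lists and costs from these rounds alone.
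> 3. For each $1\le h\le S$, take the $W$ cells of $\mathcal T_h$ with lowest cost (all of them if there are fewer), and open those not yet opened.
>
> The **score** of a slot is its $\lceil\theta SB\rceil$-th largest response over all sweeps, or $-\infty$ if it has too few responses.

QuantOOL runs Sweep$(S_1)$ and Sweep$(S_2)$ together, with
$$S_1=\lceil\log^2n\rceil,\qquad S_2=\big\lfloor(n/\log^3n)^{1/(k+2)}\big\rfloor.$$
If $k=1$, it also runs a fresh PatrOOL during each sweep of Sweep$(S_1)$. The resulting point goes into a free slot of Sweep$(S_1)$, where it is evaluated and scored but plays no part in the costs. QuantOOL outputs the point of highest score.

These components use a round with probabilities at most $1/4$, $1/4$ and $1/2$, so one draw per round serves all three. Each copy of Sweep fills at most $K+KS^2W+S\le L$ slots for large $n$.

### 4.2 Analysis of QuantOOL

The proofs are in Appendices C and D. The first statement explains where $d_k$ comes from.

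**Lemma 4.** *Suppose that $P_h^\star\in\mathcal T_h$, that all lists in $\mathcal T_h$ are valid, and that $b\le\nu\rho^h$. Then*
$$\operatorname{cost}(P_h^\star)\le u_h:=(KC)^k\rho^{-d_kh}.$$
*At most $U_h:=u_h\big((h+1)(1+\log u_h)\big)^{k-1}$ members of $\mathcal T_h$ have cost at most $u_h$.*

**Theorem 5 (upper bound).** *Let $\eta<k/(2k+1)$. For large $n$ and every $b\ge0$, with probability at least $1-1/n$, QuantOOL satisfies:*

- *If $d>0$, then $r_n\le3b+O\big((\log^{4k+4}n/n)^{1/d_k}\big)$.*
- *If $d=0$, then $r_n\le3b+e^{-\tilde\Omega(n^{1/(k+2)})}$.*
- *If $d=0$, $k=1$ and $b=0$, then $r_n\le e^{-\tilde\Omega(n)}$.*

**Theorem 6 (lower bound).** *Fix $\rho$, $0\le d<D$, $k\ge2$ and $\frac{k-1}{2k-1}<\eta<\frac12$. There are a constant $C$ and a sequence $b_n\to0$ such that, for large $n$, every learner suffers one of the following on $\mathcal F(2,\rho,C,d)$:*

- *On some instance with noise range $b_n$, $\ \mathbb P(r_n\ge1/2)\ge1/3$.*
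- *On some instance with $b=0$, $\ \mathbb P(r_n\ge\varepsilon_n)\ge1/3$, where $\varepsilon_n=\Omega(n^{-1/d_k})$ if $d>0$ and $\varepsilon_n=e^{-O(n^{1/k})}$ if $d=0$.*

*This holds even if the learner knows $\eta$, $b_n$ and the class.*

### 4.3 Discussion for the noisy feedback

**The price of adaptation.** Any guarantee of the form $r_n\le O(b)+o(1)$ excludes the first alternative of Theorem 6. Hence $d_k$ is the exact exponent for $k\ge2$. For $k=1$, the rate $n^{-1/d}$ cannot be improved even without corruption (Appendix D). Comparing with Theorem 2, ignorance of $b$ costs a polynomial factor as soon as $\eta>1/3$. For $d=0$, it then makes the regret at least $e^{-O(\sqrt n)}$.

**The term in $b$ is necessary.** This is the usual contamination argument (Huber, 1964). For $b\le1$, take two translated peaks, one in each half of $[0,1)$, with the right one lower by $\eta b/4$. Add $b$ to each evaluation in the right half with probability $\eta/2$. This can be read as corruption, or as centered noise around a function whose right peak is higher by $\eta b/4$. Any output loses $\eta b/4$ under one of the two readings.

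**What remains open.** We do not determine the rate at the thresholds $\eta=k/(2k+1)$ themselves, or the best logarithmic factors. For $d=0$ and $k\ge2$, the optimal power of $n$ in the exponent lies between $1/(k+2)$ and $1/k$. For $d=0$ and $k=1$, we obtain the power $1$ only when $b=0$.

## Appendix A. Regret analysis of PatrOOL

**Proof of Lemma 1.** The *life* of a record is the interval of rounds it spends on the stack. Call a life $I$ *suspect* if $|I|\ge T$ and at least one of the following holds:

- (H) the weight the record received in honest rounds is at most $|I|/2$;
- (C) the weight it received in corrupted rounds is at least $(|I|-1)/2$.

*Step 1: a failing record has a suspect life.* If its value is correct, all honest weight went to that value, so (H) holds. If it fails at age $T$, every number has weight at most $T/2$, so (H) holds again. Otherwise its value is wrong and it did not fail in the previous round, which gives (C). Likewise, (C) holds for a record that remains on the final stack with a wrong value.

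*Step 2: an unsuccessful run is mostly covered by suspect lives.* Let $e_1,\dots,e_p$ be the longest bottom segment of the final stack whose records have correct values. If $p=q$, the stack is the true transcript. Suppose $p<q$, and let $i\le p+1$.

Position $i$ is occupied in every round after $e_{i-1}$ commits, or from round 1 if $i=1$. The records below it are never deleted, so each occupant that is deleted has itself failed. The rounds therefore split into:

- the first $T$ rounds of each of $e_1,\dots,e_p$;
- lives of failing records;
- possibly the life of a last occupant of position $p+1$, which either has a wrong value or has age less than $T$.

By Step 1, disjoint suspect lives cover at least $n-qT$ rounds.

*Step 3: a supermartingale.* Fix an interval $I$ with $|I|\ge T$, labelled (H) or (C). Follow the record pushed in its first round. For $t\in I$, while this record is on the stack, let $v_t$ be the weight it receives in round $t$, and put
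$$\xi_t=(1-c_t)(1-v_t)\ \text{ for label (H)},\qquad \xi_t=c_t(v_t-1)\ \text{ for label (C)}.$$
Put $\xi_t=0$ if there is no such record or it has been deleted.

Consecutive records on the stack were pushed at least $T$ rounds apart. During $I$, our record is thus among the top $\lceil|I|/T\rceil\le2|I|/T$. Hence
$$0\le v_t\le w_I:=\min\{4q,\ 8|I|\,\overline{\log}\,q/T\}.$$
Given the past and $c_t$, we have $\mathbb Ev_t=1$ and $\mathbb Ev_t^2\le w_I$. Let $s=\gamma/4$ and $\lambda_I=s/w_I$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\big[e^{\lambda_I(\xi_t-s)}\mid\text{past},c_t\big]\le1.$$
Set $X_I=\sum_{t\in I}\xi_t-2s|I|$. For any fixed family of disjoint labelled intervals,
$$\mathbb E\exp\Big(\sum_I\lambda_I(X_I+s|I|)\Big)\le1.\tag{3}$$

*Step 4: a union bound.* A suspect life, labelled by a condition that it satisfies, has $\sum_{t\in I}\xi_t\ge(|I|-1)/2-\sum_{t\in I}c_t$. There are at most $n/T$ lives in Step 2. On the event of the lemma they satisfy
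$$\sum_IX_I\ge\frac{n-qT}2-\frac n{2T}-\Big(\frac12-\gamma\Big)n-\frac{\gamma n}2\ge\frac{\gamma n}4,$$
since $qT\le\gamma n/4$ and $T\ge4/\gamma$. This inequality remains true after we discard the intervals with $X_I<0$.

Now $\lambda_I\ge s/(4q)$, and $\lambda_Is|I|\ge s^2T/(8\,\overline{\log}\,q)\ge\log(2n^2)$. By (3) and Markov's inequality, a fixed family of $J$ intervals has all $X_I\ge0$ and $\sum_IX_I\ge\gamma n/4$ with probability at most
$$(2n^2)^{-J}\exp(-\gamma^2n/(64q)).$$
There are at most $n^{2J}$ labelled families of size $J$. Summing over $J\ge1$ proves the lemma. ∎

**Proof of Theorem 2.** Take $\gamma=1/2-\eta$. For large $n$, both choices of $q$ satisfy the hypothesis of Lemma 1. When the transcript is true, (2) applies. Otherwise the regret is at most $\nu$, by (1) at depth $0$. ∎

## Appendix B. Proof of Proposition 3

Let $\ell(x,a)$ be the length of the common binary prefix of $x$ and $a$, with $\rho^\infty=0$. Put $f_\infty(x)=-\frac12\rho^{\ell(x,0)}$. For $j\ge0$, let $a_j=2^{-j-1}$ and $A_j=[a_j,2a_j)$. Define $f_j=f_\infty$ outside $A_j$, and
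$$f_j(x)=\tfrac12\big(\rho^j-\rho^{\ell(x,a_j)}\big)\quad\text{on }A_j.$$
Then $\frac12\rho^{\ell(x,a_j)}\le f_j(a_j)-f_j(x)\le\rho^{\ell(x,a_j)}$ for all $x$. So these functions and $f_\infty$ lie in $\mathcal F(1,\rho,C,0)$ for a constant $C$. An output in $A_j$ loses $\rho^j/2$ under $f_\infty$. An output outside $A_j$ loses at least as much under $f_j$.

Run the learner on $f_\infty$ without corruption. Given $h$, choose $j<h$ such that $A_j$ receives at most $n/h$ queries in expectation. If the output lies in $A_j$ with probability at least $1/4$, we are done. Otherwise, by Markov's inequality, the event $E$ that the output is outside $A_j$ and at most $4n/h$ queries fall in $A_j$ has probability at least $1/2$.

Now let the true function be $f_j$, keep the learner's coins, and let corrupted rounds be answered by $f_\infty$.

(a) Take $h=\lceil4/\eta\rceil$. The adversary sees or predicts the queries, and corrupts those in $A_j$ while its budget lasts. On $E$, the run is unchanged.

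(b) The adversary marks each round independently with probability $\eta/2$, and corrupts marked rounds while its budget lasts. Fix coins of the learner for which $E$ holds. All rounds in which the original run queries $A_j$ are marked with probability at least $(\eta/2)^{4n/h}$. Independently, with probability at least $1/3$, at most $3\eta n/4$ other rounds are marked. Since $4n/h\le\eta n/4$, the budget then suffices and the run is unchanged. ∎

## Appendix C. Regret analysis of QuantOOL

**Proof of Lemma 4.** For each $P\in\mathcal T_h$, choose an index $\iota(P)$ with $|g_{\iota(P)}(P)-f(x_P)|\le b$. For $0\le r\le k$, let $j_r$ be the least $j\le h$ such that every $P\in\mathcal T_h$ inside $P_j^\star$ has $\iota(P)>r$. Put $j_r=h$ if there is no such $j$. Then $0=j_0\le\dots\le j_k=h$. We use the chain $Q_r=P^\star_{j_r}$, and claim that
$$\operatorname{rank}_r(Q_r\mid Q_{r-1})\le\min\{K^{j_r-j_{r-1}},\ KC\rho^{-dj_r}\}.\tag{4}$$

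The first bound counts subcells. For the second, we may assume $j_{r-1}<j_r$. By the definition of $j_r$, the parent of $Q_r$ contains some $P$ with $\iota(P)\le r$. Lists are sorted, so
$$\sigma_r(Q_r)\ge f(x_P)-b\ge f^\star-\nu\rho^{j_r-1}-b.$$
Since $j_{r-1}<h$, every $P'\in\mathcal T_h$ inside $Q_{r-1}$ has $\iota(P')\ge r$, and hence $f(x_{P'})\ge g_r(P')-b$.

Let $Q\subseteq Q_{r-1}$ have depth $j_r$ and $\sigma_r(Q)\ge\sigma_r(Q_r)$. Its parent lies in $Q_{r-1}$. By the last two inequalities, that parent contains a point of value at least
$$f^\star-\nu\rho^{j_r-1}-2b\ge f^\star-3\nu\rho^{j_r-1}.$$
By (1), there are at most $C\rho^{-dj_r}$ such parents. This proves (4).

As $\rho^{-d}=K^\alpha$, the cost of $P_h^\star$ is at most $(KC)^kK^{\Sigma_k}$, where
$$\Sigma_r=\sum_{i=1}^r\min\{j_i-j_{i-1},\ \alpha j_i\}.$$
Put $\beta_r=1-(1-\alpha)^r$. We show by induction that $\Sigma_r\le\beta_rj_r$. A minimum is at most any convex combination, so
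$$\Sigma_r\le\beta_{r-1}j_{r-1}+\beta_{r-1}(j_r-j_{r-1})+(1-\beta_{r-1})\alpha j_r=\beta_rj_r.$$
Since $K^{\beta_kh}=\rho^{-d_kh}$, the bound on the cost follows.

Finally, a chain is determined by its $k-1$ intermediate depths and its $k$ ranks. There are at most $(h+1)^{k-1}$ choices of depths. At most $u(1+\log u)^{k-1}$ tuples of $k$ positive integers have product at most $u$. ∎

**Proof of Theorem 5.** Fix $\eta'\in(\eta,\theta)$. Because $1-\theta-\theta/k=\theta$, we can choose $\tau>0$ with
$$\eta'+\tau<\theta,\qquad1-\eta'-\eta'/k>\theta+8\tau.$$
Consider either copy of Sweep$(S)$, and let $\phi_i$ be the corrupted fraction of its $i$-th sweep. The copy lasts $(1-o(1))n$ rounds, so $\sum_i\phi_i\le\eta'S$ for large $n$.

*Step 1: concentration.* The number of corrupted rounds of sweep $i$ that select a given slot, minus $\phi_iB$, is a sum of martingale differences. They are bounded by $1$ and have total conditional variance at most $B$. The same holds for honest rounds and $(1-\phi_i)B$.

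By Freedman's (1975) inequality, each such sum exceeds $\tau B$ in absolute value with probability at most $2e^{-\tau^2B/3}$. There are $O(n)$ sums. So with probability $1-o(1/n)$, none does, in either copy. We work on this event.

*Step 2: scores are reliable.* Every slot has at most $(\eta'+\tau)SB<\theta SB$ corrupted responses. If its score is finite, one of its $\lceil\theta SB\rceil$ largest responses is therefore honest. Hence the score of any stored point $x$ is at most $f(x)+b$. If $x$ has more than $\theta SB$ honest responses, its score is at least $f(x)-b$, and consequently
$$r_n\le f^\star-f(x)+2b.\tag{5}$$

*Step 3: good sweeps.* Call sweep $i$ *good* if $1-\phi_i\ge\frac1{k+1}+3\tau$. In a good sweep, a stored cell has at most $(1+2\tau)B$ responses, of which at least $(\frac1{k+1}+2\tau)B$ are honest. So all lists are valid.

A sweep that is not good has $1-\phi_i<\phi_i/k+6\tau$. Therefore
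$$\sum_{i\text{ good}}(1-\phi_i)\ge(1-\eta'-\eta'/k-6\tau)S>(\theta+2\tau)S.$$
Suppose a point is stored by the end of the $h$-th good sweep, where $0\le h\le\tau S$. In the remaining good sweeps it receives more than $((\theta+2\tau)S-h-\tau S)B\ge\theta SB$ honest responses. So (5) applies to it.

*Step 4: progress.* Call $h\ge1$ *admissible* if $h\le\tau S$, $b\le\nu\rho^h$ and $U_h\le W$. Declare $0$ admissible. Let $h$ be the largest admissible integer. All smaller ones are admissible too.

The cell $P_1^\star$ is stored from the start. By Lemma 4 and induction, $P_{h+1}^\star$ is stored after $h$ good sweeps. Then (5) and (1) give
$$r_n\le2b+\nu\rho^{h+1}.$$
Since $h+1$ is not admissible, one of three cases occurs: $\nu\rho^{h+1}<b$, or $h+1>\tau S$, or $h+1\le\tau S$ and $U_{h+1}>W$. The first gives $r_n\le3b$.

If $d>0$, use $S_1$. The second case gives $\rho^{h+1}\le e^{-\Omega(\log^2n)}$. In the third, $U_{h+1}=O(u_{h+1}\log^{4k-4}n)$ and $W=\Theta(n/\log^8n)$. Thus $\rho^{-d_k(h+1)}=\Omega(n/\log^{4k+4}n)$, as required.

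If $d=0$, use $S_2$. The third case cannot occur for large $n$, because $U_{h+1}=O(S_2^{k-1})$ while $W=\Theta(S_2^{k-1}\log n)$. The second gives the stated rate.

*Step 5: the case $k=1$, $b=d=0$.* A good sweep has corrupted fraction at most $1/2-3\tau$. Apply Lemma 1 with $\gamma=3\tau$ to each of the $S_1$ runs of PatrOOL, whose horizon is $\Theta(n/\log^2n)$. Its proof is unchanged when the past includes the other components. With probability $1-o(1/n)$, every run in a good sweep succeeds. By (2), the first such run yields a point with regret $e^{-\tilde\Omega(n)}$, and Step 3 applies to that point. ∎

## Appendix D. Proof of Theorem 6

### D.1 Corruption that looks like noise

We will construct a random function $f$, a random cell $z$, and possibly random functions $v_1,\dots,v_k$. Define $\tilde f=\frac1k\sum_rv_r$ outside $z$ and $\tilde f=-1$ on $z$. We require:

1. For $x\notin z$, $f(x)=v_{\iota(x)}(x)$ for some index $\iota(x)$. Also, $|v_r-v_{r'}|\le b_n$ everywhere.
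2. Any $n$ adaptive queries to $x\mapsto(v_1(x),\dots,v_k(x))$ hit $z$ with probability at most $1/10$.
3. $f\in\mathcal F(2,\rho,C,d)$, and $f\le f^\star-\varepsilon_n$ outside $z$.
4. $\tilde f\in\mathcal F(2,\rho,C,d)$, and $\max\tilde f\ge-1/2$.

To see that these suffice, let $m=\lfloor\eta n\rfloor$. In an *ideal experiment*, each of the first $n-m$ rounds returns $v_r(x_t)$ with a fresh uniform index $r$. The last $m$ rounds return $f(x_t)$. Two legitimate instances imitate it.

*The noiseless instance* has objective $f$. The adversary corrupts each of the first $n-m$ rounds independently with probability $1-1/k$, while its budget lasts. If $x_t\notin z$, it returns $v_r(x_t)$ with $r$ uniform among the indices other than $\iota(x_t)$. The hypothesis on $\eta$ says that $(1-1/k)(1-\eta)<\eta$, so the budget suffices with probability $1-o(1)$.

*The noisy instance* has objective $\tilde f$. An honest evaluation is exact on $z$, and elsewhere returns $v_r(x)$ with $r$ uniform. This is centered noise of range $b_n$. The adversary corrupts the last $m$ rounds and answers by $f$.

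Each instance can be coupled to agree with the ideal experiment, unless $z$ is queried in the first $n-m$ rounds or the budget runs out. By property 2, this has probability at most $1/10+o(1)$.

In the ideal experiment, one of the events $x(n)\in z$ and $x(n)\notin z$ has probability at least $1/2$. The first costs at least $1/2$ in the noisy instance. The second costs at least $\varepsilon_n$ in the noiseless instance. Since $1/2-1/10>1/3$, fixing a suitable realization of the construction proves the theorem.

Both constructions below put $z$ in the left half of $[0,1)$. They also put a second peak at $1/2$, which will be the maximizer of $\tilde f$. The notation $\ell$ is that of Appendix B.

### D.2 The case $0<d<D$

Let $H$ be the least integer with $2^{-k}\rho^{-d_kH}\ge10n$. Set $j_k=H$ and $j_{r-1}=\lceil(1-\alpha)j_r\rceil$. For large $n$, we have $1\le j_0<\dots<j_k$ and $j_0\le(1-\alpha)^kH+k$.

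Draw $z$ uniformly among the cells of depth $H$ in $Q=[0,2^{-j_0})$. Their number is $2^{H-j_0}\ge2^{-k}\rho^{-d_kH}\ge10n$. Let $a$ be the left endpoint of $z$. Put $\bar\ell(x)=j_r$ if $j_{r-1}\le\ell(x,a)<j_r$ for some $r\in\{1,\dots,k\}$, and $\bar\ell(x)=\ell(x,a)$ otherwise. Define
$$f(x)=\begin{cases}-\rho^{\bar\ell(x)}&x<1/2,\\-\rho^H-\rho^{\ell(x,1/2)}&x\ge1/2,\end{cases}\qquad\qquad v_r(x)=\begin{cases}-\rho^{j_r}&x\in Q,\\ f(x)&x\notin Q.\end{cases}$$

Property 1 holds with $b_n=\rho^{j_1}\to0$. The $v_r$ do not depend on $z$, which gives property 2.

For property 3, the maximum is $f(a)=0$, and we take $\varepsilon_n=\rho^H=\Omega(n^{-1/d_k})$. The first condition in (1) follows from $\bar\ell(x)\ge\ell(x,a)$ and $f\ge-2$. For the second, fix an integer $s$ with $\rho^{-s}\ge12k$. A point of the left half with $f(x)\ge-12k\rho^h$ satisfies
$$\ell(x,a)\ge(1-\alpha)\bar\ell(x)\ge(1-\alpha)(h-s).$$
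Such points meet at most $2^{s+\alpha h}=2^s\rho^{-dh}$ cells of depth $h$. The right half contributes $O(1)$ near-optimal cells.

For property 4, note that $\tilde f\le-\rho^{j_1}/k$ and $f\ge-\rho^{j_1}$ on $Q$. Since $k\ge2$, we have $\rho^H\le\rho^{j_1}/(2k)$ for large $n$. Hence $\tilde f$ has its unique maximum $-\rho^H$ at $1/2$, where the first condition in (1) holds. Moreover,
$$\max\tilde f-\tilde f(x)\ge-f(x)/(2k)\qquad\text{for }x<1/2.$$
So the count just given also bounds $\mathcal N_h(6\rho^h)$ for $\tilde f$.

If the same $f$ is built with $k=1$, it agrees outside $z$ with the fixed function $v_1$. A learner then queries or outputs a point of $z$ with probability at most $(n+1)/(10n)$. This gives the lower bound $\Omega(n^{-1/d})$ without corruption that was used in Section 4.3.

### D.3 The case $d=0$

Let $h$ be the least integer with $h\binom h{k-1}\ge20n$, so $h=\Theta(n^{1/k})$. Put $\kappa=1/(2k^2)$. Let $p_1(x)<p_2(x)<\cdots$ be the positions of the binary digit 1 in $x$, with $p_i(x)=\infty$ once they run out.

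For each tuple $J$ with $h<J_1<\dots<J_{k-1}\le2h$, let
$$A_J=\{x:p_i(x)=J_i\text{ for all }i<k\}.$$
These cells are disjoint. Independently for each $J$, draw $a_J\in A_J$ with uniform digits in positions $2h+1,\dots,3h$ and zeros in all other free positions. Draw $J^\star$ uniformly and independently. Set $a=a_{J^\star}$, and let $z$ be the cell of depth $3h$ containing $a$.

On the right half, put $f(x)=v_1(x)=\dots=v_k(x)=\rho^{3h}-\rho^{\ell(x,1/2)}$. On the left half, if $p_1(x)\le h$, put $v_r(x)=-\rho^{p_1(x)}$ for all $r$. If $p_1(x)>h$, put
$$v_r(x)=\kappa\sum_{i<r}\rho^{p_i(x)}-\rho^{p_r(x)}\quad(r<k),\qquad v_k(x)=\kappa\sum_{i<k}\rho^{p_i(x)}-\rho^{\ell(x,a_J)+1}\quad(x\in A_J),$$
with $v_k(x)=v_1(x)$ when $x$ lies in no $A_J$. Finally, on the left half let $f(x)=v_r(x)$, where $r$ is the first index below $k$ with $p_r(x)\ne J_r^\star$, and $r=k$ if there is none.

Property 1 holds with $b_n=2\rho^h$.

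For property 2, answer a query $x\in A_J$ by exposing the digits of $a_J$ up to its first disagreement with $x$. Each newly exposed random digit disagrees with probability $1/2$. So $n$ queries expose at most $2n$ random digits in expectation. Hitting the depth-$3h$ cell of $a_J$ exposes all $h$ of its random digits, so at most $2n/h$ of these cells are hit in expectation. The $v_r$ do not depend on $J^\star$. Hence $z$ is hit with probability at most $2n/\big(h\binom h{k-1}\big)\le1/10$.

For property 3, let $x<1/2$ have index $r<k$. Then $\ell(x,a)+1=\min\{J_r^\star,p_r(x)\}$ and
$$f(a)-f(x)=\kappa\sum_{r\le i<k}\rho^{J_i^\star}+\rho^{p_r(x)}.$$
If $r=k$, the difference is $\rho^{\ell(x,a)+1}$. In both cases,
$$\kappa\rho^{\ell(x,a)+1}\le f(a)-f(x)\le2\rho^{\ell(x,a)+1}.$$
For large $n$, $f(a)\ge\kappa\rho^{2h}\ge2\rho^{3h}$, so $a$ is the unique maximizer. Both conditions in (1) follow, each half contributing $O(1)$ near-optimal cells. We may take $\varepsilon_n=\kappa\rho^{3h}=e^{-O(n^{1/k})}$.

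For property 4, on the left half we have $v_1(x)=-\rho^{p_1(x)}$ and $-1\le v_r(x)\le k\kappa\rho^{p_1(x)}$ for all $r$. Thus
$$-1\le\tilde f(x)\le-\frac{\rho^{p_1(x)}}{2k}=-\frac{\rho^{\ell(x,0)+1}}{2k}\qquad\text{for }x<1/2.$$
So $\tilde f$ has its unique maximum $\rho^{3h}$ at $1/2$, where the first condition in (1) holds. Each half again contributes $O(1)$ near-optimal cells. ∎
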